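\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{Fast Sampling via Inference:\\ Position-Dependent Preconditioning without a Correction Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Preconditioning the Langevin diffusion by the inverse Hessian gives a rate of convergence that is the same for all strictly log-concave targets. Algorithms built on it need a divergence term or a Metropolis test, and their known guarantees are polynomial in the dimension. We avoid both corrections by computing the preconditioner from a short sequence of noisy observations of the current state and then redrawing the state from its posterior. We apply this to potentials on $\R^p$ that are a convex quadratic plus $n$ functions of linear forms. If these functions are self-concordant, then, given the mode and a warm start, one sample costs as much as polylogarithmically many Newton steps, with no dependence on any condition number. For logistic and Poisson regression with a Gaussian prior the same holds, up to a factor of one plus the largest prior variance of a linear predictor. For the uniform law on a polytope with $n$ constraints and known analytic center, we need $\tilde O(p)$ steps from a warm start and $\tilde O(\min\{n,p^{3/2}\})$ steps without one. The best earlier bound known to us for an interior-point sampler is $\tilde O(n^{1/3}p^{4/3})$ from a warm start.
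\end{abstract}

\section{Introduction}
Many algorithms for sampling from a density $\pi\propto e^{-g}$ on $\R^p$ are modelled on algorithms for minimizing $g$. The counterpart of gradient descent is Langevin Monte Carlo (LMC), and both slow down when $g$ is badly conditioned. In optimization the remedy is Newton's method. This paper looks for an equally effective remedy in sampling.

Bhattacharya and Jiang~\cite{BJ} study the most direct candidate,
\begin{equation}\label{plmc}
x_{k+1}=x_k-\gamma H(x_k)\nabla g(x_k)+\sqrt{2\gamma}\,H(x_k)^{1/2}\xi_{k+1},
\end{equation}
with $H(x)$ positive definite and $\xi_k$ standard Gaussian. When $H$ has small oscillation they prove geometric ergodicity and a central limit theorem, which they propose to use for inference on the mode of $g$. Their sampling guarantee is for constant $H$, and they ask what can be done for general preconditioners.

The obstacle is that \eqref{plmc} generally has the wrong stationary law when $H$ varies, even as $\gamma\to0$. The diffusion that preserves $\pi$ has the additional drift $\operatorname{div}H$~\cite{GC,Xif}. For $H=(\nabla^2g)^{-1}$ that diffusion has spectral gap at least one, in every dimension~\cite{BL,Che}. However, the extra drift is expensive to compute~\cite{Falk}, and the guarantees we know for discretizations, with or without a Metropolis test, use a step size that is polynomially small in $p$~\cite{GV,SWW,LV18,GKV}.

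Our approach is to use the inferential half of~\cite{BJ} to solve the sampling half. Fix a point $x$ and a convex function $\phi$. Run \eqref{plmc} with $H=(\nabla^2\phi)^{-1}$ on the potential $u\mapsto\phi(x)-\phi(u)-\nabla\phi(u)\tp(x-u)$, whose mode is $x$. The recursion becomes
\begin{equation}\label{aux}
u_{k+1}=(1-\gamma)u_k+\gamma y_k,\qquad y_k=x+\sqrt{2/\gamma}\,H(u_k)^{1/2}\xi_k .
\end{equation}
However $H$ varies, the likelihood of the mode $x$ given this trajectory is exactly Gaussian. So let $x$ be the current state of a Markov chain, and draw the next state from the posterior of the mode under the prior $\pi$. This chain preserves $\pi$ and uses neither a derivative nor a determinant of $H$. Its moves can therefore be far longer than those of a Metropolis chain with the same preconditioner.

We develop this idea for potentials of the form $g(x)=\frac12x\tp G_0x+b\tp x+\sum_{i=1}^nf_i(a_i\tp x)$. The new results are the following.
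\begin{enumerate}
\item The spectral gap of the chain is controlled by the Fisher information of the trajectory, with no loss in the dimension (Theorem~\ref{thm:gap}). This holds for general $g$.
\item If the $f_i$ are self-concordant and the mode is given, then polylogarithmically many steps suffice from a warm start, whatever $G_0$ and the $a_i$ are. There is a similar result for logistic and Poisson regression with a Gaussian prior (Theorem~\ref{thm:newton}). Each step costs as much as polylogarithmically many Newton steps.
\item The uniform law on a polytope with known analytic center can be sampled in $\tilde O(p)$ such steps from a warm start (Theorem~\ref{thm:poly}), and in $\tilde O(\min\{n,p^{3/2}\})$ steps without one (Corollary~\ref{cor:cold}).
\end{enumerate}

We write $\Pi$ for the law with density $\pi$, and $\|\mu-\nu\|_{TV}=\sup_S|\mu(S)-\nu(S)|$. A law $\mu$ is \emph{$W$-warm} for $\Pi$ if $\|d\mu/d\Pi\|_{L^2(\Pi)}\le W$. For a $\Pi$-reversible kernel $P$, $\gap(P)$ is one minus its norm on the mean-zero functions of $L^2(\Pi)$. Matrix inequalities are in the semidefinite order. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of logarithms. Arithmetic is exact.

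Section~\ref{sec:main} describes the algorithm and states the results, and Section~\ref{sec:ex} gives examples. Appendix~\ref{app:A} analyzes the exact chain and Appendix~\ref{app:B} its implementation.

\section{Main Results}\label{sec:main}
Section~\ref{sec:inf} treats a general target and assumes that the posterior can be sampled. Section~\ref{sec:samp} designs the observations so that the posterior is easy to sample.

Several ingredients come from earlier work. With one observation of fixed covariance, our chain is the auxiliary Gibbs or proximal sampler~\cite{TP,LST,CCSW}, which was applied to convex bodies in~\cite{KVZ}. Gaussian observations with adapted covariances are a discrete form of Eldan's stochastic localization~\cite{Eld}, and Chen and Eldan~\cite{CE} attach a reversible chain to every localization scheme. Other ways of bringing geometry into an auxiliary variable are the log-Laplace sampler~\cite{Gop} and Gibbs self-tuning~\cite{GIST}. What we add is an adapted choice of covariances that can be computed by linear algebra, finds the local geometry in logarithmically many rounds, and reveals little more than is needed to find it.

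For polytopes, the Dikin walk takes $\tilde O(np)$ steps from a warm start~\cite{KN}. A walk based on John ellipsoid weights takes $\tilde O(p^{5/2})$ steps~\cite{CDWY}. Riemannian Hamiltonian Monte Carlo takes $\tilde O(np^{2/3})$ steps~\cite{LV18}, or $\tilde O(n^{1/3}p^{4/3})$ with a different barrier~\cite{GKV}. Since $n>p$, all of these bounds are at least $p^{5/3}$.

\subsection{Inference from a Preconditioned Trajectory}\label{sec:inf}
Let $g$ be continuous on an open convex set $\Omega\subset\R^p$, with $\int_\Omega e^{-g}<\infty$. A \emph{rule} of length $K$ is a sequence of positive definite matrices $Q_1,\dots,Q_K$, where $Q_k$ is a measurable function of $y_1,\dots,y_{k-1}\in\R^p$. From the state $x$, generate
\begin{equation}\label{obs}
y_k=x+Q_k^{-1/2}\xi_k,\qquad k=1,\dots,K,
\end{equation}
and put $y=(y_1,\dots,y_K)$, $Q=\sum_kQ_k$ and $\bar y=Q^{-1}\sum_kQ_ky_k$. Then draw the next state from
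\begin{equation}\label{post}
\nu_y(dz)\propto\exp\Big\{-g(z)-\tfrac12(z-\bar y)\tp Q(z-\bar y)\Big\}\,1_\Omega(z)\,dz .
\end{equation}
We call the resulting kernel $P$ the \emph{exact chain}. It is essential that $Q_k$ depends on $x$ only through the earlier observations. Write $\PP_x$ and $\E_x$ for probability and expectation under \eqref{obs}, and let
\[
\J(x)=\E_xQ .
\]
This is the Fisher information about $x$ in the trajectory.

\begin{theorem}\label{thm:gap}
Suppose that $\J$ is locally bounded on $\Omega$. Then $P$ is reversible with respect to $\Pi$ and non-negative definite.
\begin{enumerate}
\item[(a)] Let $H$ be a measurable positive definite matrix field. Suppose that $\Var_\Pi f\le C_H\int\nabla f\tp H\nabla f\,d\Pi$ for all bounded locally Lipschitz $f$, and that $\J(x)\le B\,H(x)^{-1}$ on $\Omega$. Then
\[
\gap(P)\ge\frac1{1+BC_H}.
\]
\item[(b)] Suppose that $g$ is convex and $\Omega$ is bounded. Let $B\ge1$ satisfy $v\tp\J(x)v\le B$ whenever $x+v$ and $x-v$ both lie in $\Omega$. Then $\gap(P)\ge2^{-13}/B$.
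\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\begin{remark}
The best value of $1/C_H$ is the spectral gap of the corrected diffusion with preconditioner $H$. Thus one step of $P$ is worth a diffusion time of about $1/B$. For $K=1$ and $H=I$, part (a) is the known bound for the proximal sampler~\cite{CCSW}.
\end{remark}

\subsection{Approximate Sampling from a Structured Target}\label{sec:samp}
From now on Assumption~\ref{as:ridge} is in force, together with one of Assumptions~\ref{as:sc}--\ref{as:poly}.

\begin{assumption}\label{as:ridge}
We have $g(x)=\frac12x\tp G_0x+b\tp x+\sum_{i=1}^nf_i(a_i\tp x)$ on the non-empty set $\Omega=\{x:a_i\tp x\in D_i\text{ for all }i\}$, and $\int_\Omega e^{-g}<\infty$. Here $G_0\ge0$, $a_i\neq0$, and $f_i$ is convex and $C^3$ on the open interval $D_i$.
\end{assumption}

\begin{assumption}\label{as:sc}
For some $\tau\ge1$ and all $i$, we have $f_i''>0$ and $|f_i'''|\le2\tau(f_i'')^{3/2}$, and $f_i\to\infty$ at each finite endpoint of $D_i$. The minimizer $x^*$ of $g$ is given.
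\end{assumption}

\begin{assumption}\label{as:qsc}
The matrix $G_0$ is positive definite. For some $\tau\ge1$ and all $i$, we have $D_i=\R$, $|f_i'''|\le f_i''$ and $a_i\tp G_0^{-1}a_i\le\tau^2$.
\end{assumption}

\begin{assumption}\label{as:poly}
We have $b=0$, $f_i=0$ and $D_i=(-\infty,1)$. The polytope $\Omega$ is bounded, and $1-a_i\tp x\le\Delta$ for all $i$ and all $x\in\Omega$.
\end{assumption}

Assumption~\ref{as:sc} with $\tau=1$ is standard self-concordance. The third-derivative condition in Assumption~\ref{as:qsc} is that of Bach~\cite{Bach}. Assumption~\ref{as:poly} covers the uniform law and truncated centered Gaussians. If the origin is the analytic center, that is, $\sum_ia_i=0$, then the slacks $1-a_i\tp x$ sum to $n$ and we may take $\Delta=n$. Integrability of $e^{-g}$ implies $G_0+\sum_ia_ia_i\tp>0$ in all cases.

Two of our three rules track a length scale for each linear form. Given $1$-Lipschitz functions $r_i:\R\to[0,R_i]$ with $R_i>0$, define
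\begin{equation}\label{rho}
\rho_{1,i}=R_i,\qquad \rho_{k+1,i}=r_i(a_i\tp y_k)+\tfrac14\rho_{k,i}.
\end{equation}
For a polytope this is, up to truncation and a constant factor, the recursion followed by the slacks of $u_k$ in \eqref{aux} with $\gamma=3/4$. Fix a tolerance $\delta\in(0,1/4]$. In each rule we set $\Lambda=512\log(2nK/\delta)$.

\medskip\noindent\textbf{Newton rule (Assumption~\ref{as:sc}).} Let $\bar r_i=\tau^{-1}(f_i'')^{-1/2}$ on $D_i$ and $\bar r_i=0$ elsewhere. With $A=20\tau^2p^2/\delta^2$, take $R_i=A\,\bar r_i(a_i\tp x^*)$, $r_i=\min\{\bar r_i,R_i\}$, and
\[
K=1+\lceil2\log_2A\rceil,\qquad Q_k=\Lambda\Big(G_0+\sum_i\rho_{k,i}^{-2}a_ia_i\tp\Big).
\]

\noindent\textbf{Two-step rule (Assumption~\ref{as:qsc}).} Take $K=2$, $Q_1=\Lambda\tau^2G_0$ and $Q_2=2\nabla^2g(y_1)$.

\medskip\noindent\textbf{John rule (Assumption~\ref{as:poly}).} Take $R_i=\Delta$, $r_i(t)=\min\{(1-t)_+,\Delta\}$, and
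\[
K=1+\lceil\log_2(p\Delta/\delta)\rceil,\qquad Q_k=\Lambda\sum_iw_{k,i}\,\rho_{k,i}^{-2}a_ia_i\tp .
\]
The weights $w_{k,i}\ge0$ are chosen so that $\sum_iw_{k,i}\le2p$ and $a_i\tp Q_k^{-1}a_i\le\rho_{k,i}^2/\Lambda$ for all $i$. The deterministic algorithm of Cohen, Cousins, Lee and Yang~\cite{CCLY} provides them. For vectors $v_1,\dots,v_n$ spanning $\R^p$, it uses $O(\log(2n))$ computations of leverage scores to find $w\ge0$ with $\sum_iw_i=p$ and $\max_iv_i\tp(\sum_jw_jv_jv_j\tp)^{-1}v_i\le2$. We apply it to $v_i=a_i/\rho_{k,i}$ and double the output.

\medskip
It remains to sample \eqref{post}. For the Newton and John rules put $t_i=a_i\tp y_K$ and $\omega_i=r_i(t_i)/4$. For the two-step rule put $t_i=a_i\tp y_1$ and $\omega_i=1/4$. If $\omega_i>0$, then the window $I_i=[t_i-2\omega_i,t_i+2\omega_i]$ lies in $D_i$. Let $\tilde f_i$ equal $f_i$ on $I_i$, and continue it to $\R$ by its second-order Taylor polynomials at the two endpoints. Under Assumption~\ref{as:poly} we always take $\tilde f_i=0$. Let $\tilde\nu_y$ be the law \eqref{post} on all of $\R^p$ with $\tilde f_i$ in place of $f_i$.

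We show below that, with high probability, the potential of $\tilde\nu_y$ has Hessian between $Q+G_0$ and $2(Q+G_0)$. With the \emph{constant} preconditioner $(Q+G_0)^{-1}$ its condition number is then at most two. One step of the \emph{implemented chain} $\hat P$ is as follows.
\begin{enumerate}
\item Generate $y$ from $x$ by \eqref{obs}.
\item Draw $z$ from $\tilde\nu_y$. Under Assumption~\ref{as:poly} this law is Gaussian. Otherwise, change variables by $(Q+G_0)^{1/2}$ and run the sampler of Lemma~\ref{lem:inner}, with $x$ as the given point.
\item Move to $z$. If $z\notin\Omega$, or if $\tilde\nu_y$ is undefined, stay at $x$.
\end{enumerate}

A \emph{matrix operation} consists of forming a non-negative combination of $G_0$ and the $a_ia_i\tp$, factorizing it, and solving linear systems with right-hand sides $a_1,\dots,a_n$. Like a Newton step, it takes $O((n+p)p^2)$ arithmetic operations. An \emph{evaluation} of the potential of $\tilde\nu_y$ and its gradient takes $O((n+p)p)$ operations, where a value of $f_i$, $f_i'$ or $f_i''$ counts as one. Below, $C_1$ is a sufficiently large absolute constant, $0<\epsilon\le1/2$, and $\mu$ is $W$-warm for $\Pi$.

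\begin{theorem}\label{thm:newton}
Let Assumption~\ref{as:ridge} and either Assumption~\ref{as:sc} or Assumption~\ref{as:qsc} hold. Put $L=\log(2np\tau W/\epsilon)$ and $\delta=e^{-C_1L}$. Then
\[
\|\mu\hat P^T-\Pi\|_{TV}\le\epsilon\qquad\text{for an explicit }T\le C\tau^2L^3 .
\]
Each step uses at most $CL$ matrix operations and $C\sqrt p\,L^{C}$ evaluations. The total cost is $\tilde O(\tau^2(n+p)p^2)$.
\end{theorem}

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:ridge} and~\ref{as:poly} hold. Put $L=\log(2np\Delta W/\epsilon)$ and $\delta=e^{-C_1L}$. Then $\hat P$ is reversible with respect to $\Pi$, and
\[
\|\mu\hat P^T-\Pi\|_{TV}\le\epsilon\qquad\text{for an explicit }T\le CpL^3 .
\]
Each step uses at most $CL^2$ matrix operations.
\end{theorem}

Annealing removes the need for a warm start.

\begin{coro}\label{cor:cold}
Let Assumption~\ref{as:ridge} hold. A sample within $\epsilon$ of $\Pi$ in total variation can be produced with the following numbers of steps of the chains above.
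\begin{enumerate}
\item[(a)] $C\tau^2\sqrt p\,\log^4(2np\tau/\epsilon)$, under Assumption~\ref{as:sc} or~\ref{as:qsc}, given the minimizer of $g$.
\item[(b)] $C\min\{n,p^{3/2}\}\log^4(2n/\epsilon)$, for the uniform law on a bounded polytope with $n$ constraints, given its analytic center.
\end{enumerate}
\end{coro}
\begin{proof}[Proof of Theorems~\ref{thm:newton} and~\ref{thm:poly} and Corollary~\ref{cor:cold}]
See Appendix~\ref{app:B}.
\end{proof}

\begin{remark}
Our steps, like those of the interior-point samplers cited above, involve matrix factorizations. Euclidean walks on a body that has already been rounded take more steps but cheaper ones. We make no claim about total arithmetic in comparison with those walks.
\end{remark}

\section{Examples}\label{sec:ex}
\subsection{Sampling from a Poisson Inverse Problem}
Let $N_i$ be independent Poisson counts with means $a_i\tp x$, where the $a_i$ have non-negative entries, as in emission tomography. Give the coordinates of $x$ independent Gamma priors of shape $s\ge2$. Up to a linear function, the negative log-posterior is
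\[
-\sum_{i:N_i\ge1}N_i\log(a_i\tp x)-(s-1)\sum_{j=1}^p\log x_j .
\]
Its Hessian is unbounded, so no constant preconditioner gives a finite condition number. Assumption~\ref{as:sc} holds with $\tau=1$. From a warm start, a sample therefore costs polylogarithmically many Newton steps, for every design and every set of counts.

\subsection{Sampling from a Logistic Regression Posterior}
The functions $\log(1+e^t)$ and $e^t$ satisfy $|f'''|\le f''$. Hence logistic and log-linear Poisson regression with prior $N(\theta_0,\Sigma)$ satisfy Assumption~\ref{as:qsc} with $\tau^2=\max\{1,\max_ia_i\tp\Sigma a_i\}$. In the shortest-path example of~\cite{BJ}, $a_i$ is the indicator vector of a path and $\Sigma=\sigma^2I$. If paths have at most $\ell$ edges, then $\tau^2\le1+\sigma^2\ell$. The numbers of edges and of observations enter the step count only through logarithms.

For comparison, the usual bound on the condition number of the logistic posterior involves the largest eigenvalue of the matrix $(a_i\tp\Sigma a_j)_{i,j}$. So does the mixing bound of~\cite{AZ} for probit regression. Theorem~\ref{thm:newton} involves only the largest diagonal entry, which can be $n$ times smaller.

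\subsection{Concluding remarks}
\begin{enumerate}
\item A position-dependent preconditioner needs no correction if it is read from noisy observations of the state. Theorem~\ref{thm:gap} measures the price by a Fisher information.
\item For the targets of Theorem~\ref{thm:newton} with bounded $\tau$, the rate of the Newton--Langevin diffusion is attained in discrete time, up to logarithms.
\item Our rules use the structure in Assumption~\ref{as:ridge}. We do not know a comparable rule for an arbitrary self-concordant potential.
\item The factor $p$ in Theorem~\ref{thm:poly} comes from bounding a weighted sum by its largest term times the total weight. We do not know whether it is necessary.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{AC} J. M. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. \emph{J. ACM}, 71(3), 2024.
\bibitem{AZ} F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. Preprint, 2025.
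\bibitem{Bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electron. J. Stat.}, 4, 2010.
\bibitem{Ber} L. Berwald. Verallgemeinerung eines Mittelwertsatzes von J. Favard f\"ur positive konkave Funktionen. \emph{Acta Math.}, 79, 1947.
\bibitem{BJ} R. Bhattacharya and T. Jiang. Fast sampling and inference via preconditioned Langevin dynamics. arXiv:2310.07542, 2023.
\bibitem{BoL} S. G. Bobkov and M. Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10, 2000.
\bibitem{GIST} N. Bou-Rabee, B. Carpenter and M. Marsden. GIST: Gibbs self-tuning for locally adaptive Hamiltonian Monte Carlo. Preprint, 2024.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. \emph{COLT}, 2022.
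\bibitem{CDWY} Y. Chen, R. Dwivedi, M. J. Wainwright and B. Yu. Fast MCMC sampling algorithms on polytopes. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{CE} Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.
\bibitem{Che} S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet and A. Stromme. Exponential ergodicity of mirror-Langevin diffusions. \emph{NeurIPS}, 2020.
\bibitem{CCLY} M. B. Cohen, B. Cousins, Y. T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem{Eld} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.
\bibitem{Falk} A. Falk, L. Nagler, A. Habring and T. Pock. Time-inhomogeneous preconditioned Langevin dynamics. arXiv:2605.06091, 2026.
\bibitem{GKV} K. Gatmiry, J. Kelner and S. S. Vempala. Sampling polytopes with Riemannian HMC: faster mixing via the Lewis weights barrier. \emph{COLT}, 2024.
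\bibitem{GV} K. Gatmiry and S. S. Vempala. Convergence of the Riemannian Langevin algorithm. Preprint, 2022.
\bibitem{GC} M. Girolami and B. Calderhead. Riemann manifold Langevin and Hamiltonian Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 73, 2011.
\bibitem{Gop} S. Gopi, Y. T. Lee, D. Liu, R. Shen and K. Tian. Algorithmic aspects of the log-Laplace transform and a non-Euclidean proximal sampler. \emph{COLT}, 2023.
\bibitem{KaV} A. T. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.}, 31, 2006.
\bibitem{KN} R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.}, 37, 2012.
\bibitem{KVZ} Y. Kook, S. S. Vempala and M. S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.
\bibitem{LS} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans. Amer. Math. Soc.}, 309, 1988.
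\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem{LV18} Y. T. Lee and S. S. Vempala. Convergence rate of Riemannian Hamiltonian Monte Carlo and faster polytope volume computation. \emph{STOC}, 2018.
\bibitem{LoV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{SWW} V. Srinivasan, A. Wibisono and A. Wilson. High-accuracy sampling from constrained spaces with the Metropolis-adjusted preconditioned Langevin algorithm. \emph{ALT}, 2025.
\bibitem{TP} M. K. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. \emph{J. R. Stat. Soc. B}, 80, 2018.
\bibitem{Xif} T. Xifara, C. Sherlock, S. Livingstone, S. Byrne and M. Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. \emph{Statist. Probab. Lett.}, 91, 2014.
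\end{thebibliography}

\appendix
\section{Spectral Analysis of the Exact Chain}\label{app:A}
We use three published inequalities.

\emph{Brascamp--Lieb inequality}~\cite{BL,BoL}. Let $U$ be $C^2$ with $\nabla^2U>0$ on an open convex set, and let $\nu\propto e^{-U}$ be a probability measure on that set. Then $\Var_\nu f\le\int\nabla f\tp(\nabla^2U)^{-1}\nabla f\,d\nu$ for all locally Lipschitz $f\in L^2(\nu)$.

\emph{Cross-ratio isoperimetry}~\cite{LoV}. Let $\Omega$ be bounded, open and convex. For $x\ne x'$ in $\Omega$, let $(-\alpha,1+\beta)$ be the set of $t$ with $x+t(x'-x)\in\Omega$, and put $d_\Omega(x,x')=(1+\alpha+\beta)/(\alpha\beta)$. If $\Pi$ is log-concave on $\Omega$ and $S_1,S_2,S_3$ is a measurable partition of $\Omega$, then $\Pi(S_3)\ge d_\Omega(S_1,S_2)\Pi(S_1)\Pi(S_2)$.

\emph{Cheeger's inequality}~\cite{LS}. Let $P$ be reversible and non-negative definite. If $\int_SP(x,S^c)\,d\Pi\ge h\,\Pi(S)\Pi(S^c)$ for all measurable $S$, then $\gap(P)\ge h^2/8$.

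\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The density of $y$ given $x$ is
\[
q_x(y)=\prod_{k=1}^K\frac{(\det Q_k)^{1/2}}{(2\pi)^{p/2}}\exp\Big\{-\tfrac12(y_k-x)\tp Q_k(y_k-x)\Big\}.
\]
For fixed $y$ the matrices $Q_k$ do not depend on $x$. Hence, if $x\sim\Pi$, the conditional law of $x$ given $y$ is $\nu_y$. Write $\bar f(y)=\int f\,d\nu_y$. Then $Pf(x)=\E_x\bar f$ and
\begin{equation}\label{psd}
\langle f,Pf_1\rangle_{L^2(\Pi)}=\E\big[\bar f(y)\bar f_1(y)\big].
\end{equation}
So $P$ is reversible and non-negative definite.

The score is $Z=\nabla_x\log q_x(y)=\sum_kQ_k^{1/2}\xi_k$. Its terms are square-integrable martingale differences, so
\begin{equation}\label{score}
\E_xZ=0,\qquad \E_xZZ\tp=\J(x).
\end{equation}
In particular $\int|\nabla_xq_x(y)|\,dy$ is locally bounded in $x$. By Fubini's theorem, $Pf$ is locally Lipschitz for bounded $f$, with $\nabla Pf(x)=\E_x[\bar fZ]$ for almost every $x$.

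\emph{Part (a).} Let $f$ be bounded with mean zero. By \eqref{score} and the Cauchy--Schwarz inequality,
\[
(v\tp\nabla Pf(x))^2\le\Var_x(\bar f)\;v\tp\J(x)v\le B\,\Var_x(\bar f)\;v\tp H(x)^{-1}v
\]
for all $v$. The choice $v=H\nabla Pf$ gives $\nabla Pf\tp H\nabla Pf\le B\Var_x(\bar f)$. By \eqref{psd}, $\int\Var_x(\bar f)\,d\Pi=\langle f,Pf\rangle-\|Pf\|^2$. The Poincar\'e inequality applied to $Pf$ therefore yields
\[
\|Pf\|^2\le BC_H\big(\|f\|\,\|Pf\|-\|Pf\|^2\big).
\]
Thus $\|Pf\|\le\frac{BC_H}{1+BC_H}\|f\|$. Bounded functions are dense, so (a) follows.

\emph{Part (b).} Let $v=x'-x$ and $x_t=x+tv$, with $\alpha,\beta$ as above. The hypothesis gives $v\tp\J(x_t)v\le B/\min\{t+\alpha,\,1+\beta-t\}^2$. Consequently
\begin{align*}
\|P(x,\cdot)-P(x',\cdot)\|_{TV}&\le\frac12\int|q_x-q_{x'}|\,dy\le\frac12\int_0^1\E_{x_t}|v\tp Z|\,dt\\
&\le\frac{\sqrt B}2\Big(\frac1\alpha+\frac1\beta\Big)\le\frac{\sqrt B}2\,d_\Omega(x,x').
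\end{align*}
The rest is the usual conductance argument. Given $S$, let
\[
S_1=\{x\in S:P(x,S^c)<\tfrac14\},\qquad S_2=\{x\in S^c:P(x,S)<\tfrac14\},
\]
and let $S_3$ be the rest of $\Omega$. The last bound shows that $d_\Omega(S_1,S_2)\ge B^{-1/2}$. If $\Pi(S_1)<\Pi(S)/2$ or $\Pi(S_2)<\Pi(S^c)/2$, then $\Pi(S_3)\ge\Pi(S)\Pi(S^c)/2$. Otherwise isoperimetry gives $\Pi(S_3)\ge\Pi(S)\Pi(S^c)/(4\sqrt B)$. By reversibility,
\[
2\int_SP(x,S^c)\,d\Pi=\int_SP(x,S^c)\,d\Pi+\int_{S^c}P(x,S)\,d\Pi\ge\tfrac14\Pi(S_3).
\]
Cheeger's inequality now applies with $h=1/(32\sqrt B)$.
\end{proof}

\section{Analysis of the Implemented Chain}\label{app:B}
\subsection{Tracking the Local Scales}
The first lemma says that \eqref{rho} rarely underestimates the scales at $x$, and that it approaches them geometrically fast.

\begin{lemma}\label{lem:track}
Let $r_i:\R\to[0,R_i]$ be $1$-Lipschitz. Suppose that the rule satisfies $a_i\tp Q_k^{-1}a_i\le\rho_{k,i}^2/\Lambda$ for all $i,k$, where $\Lambda=512\log(2nK/\delta)$. Fix $x$, and put $s_i=r_i(a_i\tp x)$, $t_i=a_i\tp y_K$ and $\omega_i=r_i(t_i)/4$.
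\begin{enumerate}
\item[(i)] For each $k$, $\E_x\max_i(s_i/\rho_{k,i})^2\le2$.
\item[(ii)] Suppose that $s_i\ge2^{1-K}R_i$ for all $i$. Then with probability at least $1-\delta$ we have, for all $i$,
\[
0<\rho_{K,i}\le16\,\omega_i,\qquad |a_i\tp x-t_i|\le\omega_i,\qquad a_i\tp Q^{-1}a_i\le\omega_i^2,\qquad \inf_{I_i}r_i\ge\rho_{K,i}/8 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\rho_{k,i}\ge4^{1-k}R_i>0$. Let $\zeta_k=\max_i|a_i\tp(y_k-x)|/\rho_{k,i}$. Given the past, each $a_i\tp(y_k-x)/\rho_{k,i}$ is a centered Gaussian of variance at most $1/\Lambda$. Hence
\[
\PP_x(\zeta_k>u)\le2ne^{-\Lambda u^2/2},\qquad \E_x\zeta_k^2\le2(1+\log2n)/\Lambda\le1/16 .
\]
By the Lipschitz property,
\[
s_i\le r_i(a_i\tp y_k)+\zeta_k\rho_{k,i}\le\max\{1,4\zeta_k\}\,\rho_{k+1,i}.
\]
Together with $s_i\le\rho_{1,i}$, this proves (i).

With probability at least $1-2nKe^{-\Lambda/512}=1-\delta$, all the $\zeta_k$ are at most $1/16$. On that event $\rho_{k+1,i}\le s_i+\rho_{k,i}/2$, so $\rho_{K,i}\le2s_i+2^{1-K}R_i\le3s_i$. Therefore
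\[
4\omega_i=r_i(t_i)\ge s_i-\rho_{K,i}/16\ge\rho_{K,i}/4,
\]
which is the first claim. The second follows from $|a_i\tp x-t_i|\le\rho_{K,i}/16$. The third follows from $Q\ge Q_K$ and $\Lambda\ge256$. Finally, on $I_i$ we have $r_i\ge r_i(t_i)-2\omega_i=2\omega_i\ge\rho_{K,i}/8$.
\end{proof}

\subsection{Approximating the Posterior}
Call $y$ \emph{regular} if
\[
\omega_i>0\ \text{ and }\ a_i\tp Q^{-1}a_i\le\omega_i^2\ \text{ for all }i,\qquad\text{and}\qquad\sum_i\Big(\sup_{I_i}f_i''\Big)a_ia_i\tp\le Q .
\]
For regular $y$, the potential of $\tilde\nu_y$ is $C^2$ with Hessian between $Q+G_0$ and $2(Q+G_0)$. For $j=1,2$, let $\B_j=\B_j(y)=\{z:|a_i\tp z-t_i|\le j\omega_i\text{ for all }i\}$.

\begin{lemma}\label{lem:window}
If $y$ is regular, then $\|\nu_y-\tilde\nu_y\|_{TV}\le2\nu_y(\B_1^c)$.
\end{lemma}
\begin{proof}
Let $\eta=\nu_y(\B_1^c)$. We may assume $\eta\le1/2$. The function
\[
h(z)=\min\Big\{1,\Big(2-\max_i|a_i\tp z-t_i|/\omega_i\Big)_+\Big\}
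\]
equals one on $\B_1$ and zero off $\B_2$. It satisfies $\nabla h\tp Q^{-1}\nabla h\le1_{\B_2\setminus\B_1}$ almost everywhere. The Brascamp--Lieb inequality gives
\[
\tilde\nu_y(\B_1)\,\tilde\nu_y(\B_2^c)\le\Var_{\tilde\nu_y}h\le\tilde\nu_y(\B_2\setminus\B_1).
\]
The measures $\nu_y$ and $\tilde\nu_y$ are proportional on $\B_2\subset\Omega$. Hence $\tilde\nu_y(\B_2^c)\le\nu_y(\B_2\setminus\B_1)/\nu_y(\B_1)\le2\eta$. By proportionality again, their distance is at most $\max\{\nu_y(\B_2^c),\tilde\nu_y(\B_2^c)\}\le2\eta$.
\end{proof}

\begin{lemma}\label{lem:inner}
Let $U\in C^2(\R^p)$ satisfy $I\le\nabla^2U\le2I$. Given a point within distance $\sqrt{p/\delta}$ of its minimizer, one can sample from the law proportional to $e^{-U}$, within $\delta$ in total variation, using $C\sqrt p\,\log^C(p/\delta)$ evaluations of $U$ and $\nabla U$.
\end{lemma}
\begin{proof}
When the minimizer is known, this is the main theorem of Altschuler and Chewi~\cite{AC} for condition number two. In general, $O(\log(p/\delta))$ steps of gradient descent give a point $z$ with $|\nabla U(z)|\le\delta$. The potential $u\mapsto U(u)-\nabla U(z)\tp u$ has the same Hessian as $U$ and has minimizer $z$. By the log-Sobolev and Pinsker inequalities, the two laws are within $\delta/2$. It suffices to sample the second one within $\delta/2$.
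\end{proof}

\begin{prop}\label{prop:impl}
Let $\Omega'\subset\Omega$ be open and convex with $\Pi(\Omega')\ge1-\delta$, and put $\Pi'=\Pi(\cdot\mid\Omega')$. Suppose that
\begin{enumerate}
\item[(i)] the exact chain $P'$ with the same rule and with target $\Pi'$ has gap at least $\lambda$;
\item[(ii)] $\PP_x(y\text{ is regular and }x\in\B_1(y))\ge1-\delta$ for every $x\in\Omega'$.
\end{enumerate}
Then $\|\mu\hat P^T-\Pi\|_{TV}\le We^{-\lambda T}+CTW\sqrt\delta$ for all $T\ge1$ and all $W$-warm $\mu$.
\end{prop}
\begin{proof}
We may assume $W\sqrt\delta\le1/2$. Let $x\sim\Pi$, generate $y$ from $x$, and let $\mathcal R$ be the event that $y$ is regular. Put $\eta(y)=\nu_y(\B_1^c)$. Since $\nu_y$ is the law of $x$ given $y$, hypothesis (ii) gives
\[
\PP(\mathcal R^c)+\E[1_{\mathcal R}\,\eta]\le2\delta .
\]
Let $\mathcal F\subset\mathcal R$ be the event that $x$ is farther than $\sqrt{p/\delta}$ from the mode of $\tilde\nu_y$, in the norm of $Q+G_0$. By strong convexity, the squared distance to the mode has mean at most $p$ under $\tilde\nu_y$. Markov's inequality and Lemma~\ref{lem:window} give $\PP(\mathcal F)\le\delta+2\E[1_{\mathcal R}\eta]$.

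Let $d(x,y)$ be the total variation distance between the law of the implemented move given $(x,y)$ and $\nu_y(\cdot\mid\Omega')$, which is the move of $P'$. Replacing a draw outside $\Omega$ by $x$ cannot increase this distance. By Lemmas~\ref{lem:window} and~\ref{lem:inner},
\[
d(x,y)\le1_{\mathcal R^c}+1_{\mathcal F}+\delta+2\cdot1_{\mathcal R}\,\eta(y)+\nu_y(\Omega\setminus\Omega').
\]
So $\E\,d\le C\delta$. The function $\bar d(x)=\|\hat P(x,\cdot)-P'(x,\cdot)\|_{TV}$ on $\Omega'$ is at most $\E_xd\le1$. Hence $\|\bar d\|_{L^2(\Pi')}\le C\sqrt\delta$.

By the Cauchy--Schwarz inequality, $\mu(\Omega\setminus\Omega')\le W\sqrt\delta\le1/2$. Thus $\mu'=\mu(\cdot\mid\Omega')$ is $2W$-warm for $\Pi'$, and so is each $\mu'(P')^j$. A telescoping sum gives
\[
\|\mu'\hat P^T-\mu'(P')^T\|_{TV}\le\sum_{j<T}\int\bar d\;d\big(\mu'(P')^j\big)\le CTW\sqrt\delta .
\]
By (i), $\|\mu'(P')^T-\Pi'\|_{TV}\le We^{-\lambda T}$. Finally, $\|\mu-\mu'\|_{TV}\le W\sqrt\delta$ and $\|\Pi-\Pi'\|_{TV}\le\delta$.
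\end{proof}

\subsection{Proofs of Theorems~\ref{thm:newton} and~\ref{thm:poly}}
We first collect standard facts about tempering; compare~\cite{KaV}.

\begin{lemma}\label{lem:temper}
Let $g$ be convex on $\Omega\ni0$, with $g\ge g(0)=0$ and $\int_\Omega e^{-g}<\infty$. For $\beta>0$, let $\Pi_\beta\propto e^{-\beta g}$ on $\Omega$. Then:
\begin{enumerate}
\item[(i)] $\int\beta g\,d\Pi_\beta\le p$;
\item[(ii)] $\Pi_{(1+s)\beta}$ is $\sqrt e$-warm for $\Pi_\beta$ when $0\le s\le p^{-1/2}$;
\item[(iii)] $\Pi_\beta((1-s)S)\ge(1-s)^p\,\Pi_\beta(S)$ for measurable $S\subset\Omega$ and $0<s<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $g=\infty$ off $\Omega$ and $\mathcal Z(\beta)=\int e^{-\beta g}$. Then $\beta^p\mathcal Z(\beta)=\int e^{-\beta g(z/\beta)}dz$. The function $\beta g(z/\beta)$ is jointly convex and non-increasing in $\beta$. So $\beta^p\mathcal Z(\beta)$ is non-decreasing, which gives (i) on differentiating. It is also log-concave, by Pr\'ekopa's theorem. The squared $L^2$ norm in (ii) is therefore
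\[
\frac{\mathcal Z((1+2s)\beta)\,\mathcal Z(\beta)}{\mathcal Z((1+s)\beta)^2}\le\Big(\frac{(1+s)^2}{1+2s}\Big)^p\le e^{ps^2}.
\]
Part (iii) follows from $g((1-s)x)\le g(x)$ and a change of variables.
\end{proof}

We now verify the hypotheses of Proposition~\ref{prop:impl} for each rule.

\medskip\noindent\emph{The Newton rule.} Translate so that $x^*=0$, and subtract a constant so that $g(0)=0$. By Assumption~\ref{as:sc}, $|\bar r_i'|\le1$ on $D_i$. At a finite endpoint of $D_i$ the limit of $\bar r_i$ is zero, since otherwise $f_i''$, and hence $f_i$, would stay bounded there. So $\bar r_i$ and $r_i$ are $1$-Lipschitz on $\R$.

Put $N=2p/\delta$ and $\Omega'=(1-1/N)\{g<N\}$. Parts (i) and (iii) of Lemma~\ref{lem:temper} give $\Pi(\Omega')\ge(1-\delta/2)^2\ge1-\delta$. We claim that
\begin{equation}\label{range}
A^{-1}\bar r_i(0)\le\bar r_i(a_i\tp x)\le A\,\bar r_i(0)\qquad\text{for }x\in\Omega'.
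\end{equation}
For $t,t'\in D_i$ we have $f_i''(t')\ge\tau^{-2}(\bar r_i(t)+|t'-t|)^{-2}$. Integrating twice, and writing $u=|t'-t|/\bar r_i(t)$, we get
\[
f_i(t')-f_i(t)-f_i'(t)(t'-t)\ge\tau^{-2}\big(u-\log(1+u)\big)\ge\tau^{-2}(u/2-1).
\]
Every term of $g$ is convex. Hence $g(z')-g(z)-\nabla g(z)\tp(z'-z)\le N$ implies
\[
|a_i\tp(z'-z)|\le4\tau^2N\,\bar r_i(a_i\tp z).
\]
For $x\in\Omega'$, this applies to the pair $(z,z')=(0,x)$. It also applies to $(x,(1+1/N)x)$, because $g((1+1/N)x)<N$, $g(x)\ge0$ and $x\tp\nabla g(x)\ge0$. Together these give
\[
|a_i\tp x|\le4\tau^2N^2\min\{\bar r_i(0),\,\bar r_i(a_i\tp x)\}.
\]
Since $A=5\tau^2N^2$ and $\bar r_i$ is $1$-Lipschitz, \eqref{range} follows.

Thus, on $\Omega'$, we have $r_i(a_i\tp x)=\bar r_i(a_i\tp x)\ge A^{-2}R_i\ge2^{1-K}R_i$. Also $Q_k\ge\Lambda\rho_{k,i}^{-2}a_ia_i\tp$, so $a_i\tp Q_k^{-1}a_i\le\rho_{k,i}^2/\Lambda$ and Lemma~\ref{lem:track} applies. Its first part gives, for $x\in\Omega'$,
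\[
\J(x)\le\Lambda K\Big(G_0+2\tau^2\sum_if_i''(a_i\tp x)\,a_ia_i\tp\Big)\le2\tau^2\Lambda K\,\nabla^2g(x).
\]
Apply Theorem~\ref{thm:gap}(a) to $\Pi'$ with $H=(\nabla^2g)^{-1}$. The Brascamp--Lieb inequality gives $C_H=1$, so hypothesis (i) holds with $\lambda^{-1}=1+2\tau^2\Lambda K$. On the event of Lemma~\ref{lem:track}(ii), we have $f_i''\le r_i^{-2}\le64\rho_{K,i}^{-2}$ on $I_i$. Hence $\sum_i(\sup_{I_i}f_i'')a_ia_i\tp\le Q_K\le Q$, and hypothesis (ii) holds.

\medskip\noindent\emph{The two-step rule.} Take $\Omega'=\R^p$. Assumption~\ref{as:qsc} gives $f_i''(t')\le e^{|t'-t|}f_i''(t)$. The variable $t_i-a_i\tp x$ is a centered Gaussian of variance $a_i\tp Q_1^{-1}a_i\le1/\Lambda\le1/16$. Hence $\E_xf_i''(t_i)\le2f_i''(a_i\tp x)$, and
\[
\J(x)\le(\Lambda\tau^2+4)\,\nabla^2g(x).
\]
As before, hypothesis (i) holds with $\lambda^{-1}=5+\Lambda\tau^2$. Since $\sup_{I_i}f_i''\le e^{1/2}f_i''(t_i)\le2f_i''(t_i)$, every $y$ is regular. Finally, $\PP_x(x\notin\B_1)\le2ne^{-\Lambda/32}\le\delta$, which is hypothesis (ii).

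\medskip\noindent\emph{The John rule.} Take $\Omega'=(1-\delta/p)\Omega$. Then $\Pi(\Omega')\ge1-\delta$ by Lemma~\ref{lem:temper}(iii). On $\Omega'$ we have $s_i=r_i(a_i\tp x)=1-a_i\tp x\ge\delta/p\ge2^{1-K}\Delta$. Since $f_i''=0$, hypothesis (ii) follows from Lemma~\ref{lem:track}(ii). If $x\pm v\in\Omega'$, then $|a_i\tp v|\le s_i$ for all $i$. Lemma~\ref{lem:track}(i) gives
\[
v\tp\J(x)v\le\Lambda\sum_{k=1}^K\E_x\Big[\Big(\sum_iw_{k,i}\Big)\max_i\frac{s_i^2}{\rho_{k,i}^2}\Big]\le4p\Lambda K .
\]
By Theorem~\ref{thm:gap}(b), hypothesis (i) holds with $\lambda^{-1}=2^{15}p\Lambda K$.

Given $y$, the implemented move draws from a Gaussian and accepts the draw if it lies in $\Omega$. This is reversible for the restriction of that Gaussian to $\Omega$, which is $\nu_y$. Averaging over $y$ shows that $\hat P$ is reversible for $\Pi$.

\medskip\noindent\emph{Choice of parameters.} Let $\theta=\tau^2$ in Theorem~\ref{thm:newton} and $\theta=p$ in Theorem~\ref{thm:poly}. In both cases $L>1$. With $\delta=e^{-C_1L}$, both $K$ and $\Lambda$ are at most $CC_1L$. So $\lambda^{-1}\le CC_1^2\theta L^2$, where $C$ does not depend on $C_1$. Take
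\[
T=\lceil\lambda^{-1}\log(2W/\epsilon)\rceil\le CC_1^2\theta L^3 .
\]
Then $We^{-\lambda T}\le\epsilon/2$. Since $\theta L^3W/\epsilon\le e^{5L}$, the second error term in Proposition~\ref{prop:impl} is at most $CC_1^2e^{(5-C_1/2)L}\epsilon$. This is below $\epsilon/2$ once $C_1$ is a large enough absolute constant.

A step factorizes $Q_1,\dots,Q_K$ and $Q+G_0$. The John weights take $O(L)$ further matrix operations for each $k$, and Lemma~\ref{lem:inner} bounds the number of evaluations. This proves both theorems.\qed

\subsection{Proof of Corollary~\ref{cor:cold}}
We use the following scheme. Suppose that each law in a sequence of $m$ laws is $O(1)$-warm for the next, and that the first can be sampled. Apply Theorem~\ref{thm:newton} or~\ref{thm:poly} to each later law in turn, with accuracy $\epsilon/m$, starting from the previous output. Markov kernels contract total variation, so the errors add up to at most $\epsilon$. Below, $L$ is the logarithm in the statement of the corollary.

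\medskip\noindent\emph{The first law.} Normalize $g$ as in Lemma~\ref{lem:temper}, with $\nabla g(0)=0$. Put $G_*=\nabla^2g(0)$ and $q(x)=\frac12x\tp G_*x$. Suppose that the ellipsoid $E=\{x\tp G_*x\le\varrho^2\}$ lies in $\Omega$ and that
\begin{equation}\label{stable}
e^{-1/p}G_*\le\nabla^2g\le e^{1/p}G_*\qquad\text{on }E .
\end{equation}
Then $e^{-1/p}q\le g\le e^{1/p}q$ on $E$, and $g\ge\varrho^2/(2e)$ off $E$ by convexity. Let $\beta_0=12p/\varrho^2$. By Lemma~\ref{lem:temper}(i) and Markov's inequality, $E$ has mass at least $1/2$ under $\Pi_{\beta_0}$. The same is true under the Gaussian proportional to $\exp(-\beta_0e^{1/p}q)$. Let $\mu$ be this Gaussian conditioned on $E$, which rejection sampling produces in at most two trials on average. Then
\[
\frac{d\mu}{d\Pi_{\beta_0}}\le\frac{2\int\exp(-\beta_0e^{-1/p}q)}{\frac12\int\exp(-\beta_0e^{1/p}q)}=4e .
\]

\noindent\emph{Part (a).} On $E$ we have $|a_i\tp x|\le\varrho\,(a_i\tp G_*^{-1}a_i)^{1/2}$. This is at most $\varrho\tau\bar r_i(0)$ under Assumption~\ref{as:sc}, and at most $\varrho\tau$ under Assumption~\ref{as:qsc}. In both cases $E\subset\Omega$ and \eqref{stable} hold with $\varrho=1/(4\tau p)$. By Lemma~\ref{lem:temper}(ii), we can decrease $\beta$ from $\beta_0$ to $1$ in $O(\sqrt p\,L)$ stages. For $\beta\ge1$, the potential $\beta g$ satisfies the same assumption as $g$, with the same $\tau$. Each stage therefore takes $O(\tau^2L^3)$ steps.

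\medskip\noindent\emph{Part (b).} Place the analytic center at the origin and write $\Omega=\{x:a_i\tp x<1\text{ for all }i\}$, so that $\Delta=n$. We give two schedules.

For the first, take $g(x)=\frac12\sum_i(a_i\tp x)^2$ on $\Omega$ and $\varrho=1/2$. Decrease $\beta$ from $\beta_0$ to $n^{-3}$ in $O(\sqrt p\,L)$ stages. At the end $\beta g\le1/2$ on $\Omega$, so the last law is $\sqrt e$-warm for the uniform law. Theorem~\ref{thm:poly} applies at every stage, and the total is $O(p^{3/2}L^4)$ steps.

The second schedule follows the barrier, as in~\cite{LV18}. Let $\phi(x)=-\sum_i\log(1-a_i\tp x)$ and $\Pi_\alpha\propto e^{-\alpha\phi}$. The potential $\alpha\phi$ satisfies Assumption~\ref{as:sc} with $\tau^2=\max\{1,1/\alpha\}$. Put $\alpha_j=j^2/n$ for $1\le j\le J=\lceil\sqrt n\rceil$. Part (a) produces a sample from $\Pi_{\alpha_J}$ in $O(\sqrt p\,L^4)$ steps.

Since $\nabla\phi\tp(\nabla^2\phi)^{-1}\nabla\phi\le n$, the Brascamp--Lieb inequality gives
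\[
\frac{d^2}{d\alpha^2}\log\int_\Omega e^{-\alpha\phi}=\Var_{\Pi_\alpha}\phi\le\frac n\alpha .
\]
Taking a second difference, we obtain
\[
\log\Big\|\frac{d\Pi_{\alpha_{j+1}}}{d\Pi_{\alpha_j}}\Big\|_{L^2(\Pi_{\alpha_j})}^2\le(\alpha_{j+1}-\alpha_j)^2\,\frac n{\alpha_j}=\frac{(2j+1)^2}{j^2}\le9 .
\]
By Theorem~\ref{thm:newton}, we reach $\Pi_{1/n}$ in $\sum_{j<J}O(nj^{-2}L^3)=O(nL^3)$ further steps.

The density of $\Pi_{1/n}$ is proportional to the geometric mean of the slacks, which is a positive concave function. For such a function $h$, Berwald's inequality~\cite{Ber} gives $\|h\|_2\le\sqrt2\,\|h\|_1$ under the uniform law on $\Omega$. So $\Pi_{1/n}$ is $\sqrt2$-warm for the uniform law, and Theorem~\ref{thm:poly} finishes in $O(pL^3)$ steps. Since $p<n$, the total is $O(nL^4)$. Choosing the better schedule proves (b).\qed

\end{document}
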